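# A Frozen-Jacobian Smoothing Newton Method with Logarithmically Many Factorizations for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Accelerated smoothing Newton methods use one matrix factorization for several steps in order to converge faster near a regular solution. We show that such reuse can lower the worst-case cost of the entire computation. We consider monotone weighted linear complementarity problems over a symmetric cone of dimension $N$, given a bound $\rho$ on the norm of some solution. The weight must be central, which allows every nonnegative weight on the orthant and the zero weight on every symmetric cone. With $\ell=\log(2N\rho/\varepsilon)$, our method finds an $\varepsilon$-solution using $O(\ell)$ factorizations of the Newton matrix and $O(\sqrt N\,\ell)$ back-solves. Neither strict feasibility nor nondegeneracy is needed. For products of half-lines and Lorentz cones, the remaining work is $O(N^2\ell^2)$ operations. On these cones, a known randomized block Krylov solver then solves problems of size $n$ with $O(n)$ nonzeros in an expected $O(n^2\ell(\ell+\log^2n))$ operations of exact real arithmetic. In that model, a sparse linear or second-order cone program costs no more, up to logarithmic factors, than $n$ conjugate gradient steps on one linear system.

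**Keywords** Weighted complementarity problem · Smoothing Newton method · Frozen Jacobian · Polynomial complexity · Sparse linear programming

## 1 Introduction

Potra [22] proposed weighted complementarity problems as a common model for optimality conditions and market equilibria. Let $\mathbf V$ be a Euclidean Jordan algebra of dimension $N$ and rank $r$, with cone of squares $\mathbf K$. For a weight $w\in\mathbf K$, the linear problem asks for $(x,s,y)\in\mathbf V\times\mathbf V\times\mathbf R^m$ such that

$$\text{(wLCP)}\qquad x\in\mathbf K,\quad s\in\mathbf K,\quad Px+Qs+Ry=a,\quad x\circ s=w. \tag{1}$$

Here $P,Q,R$ are linear maps into $\mathbf V\times\mathbf R^m$, and we put $n=N+m$. Monotone problems with $w=0$ include the optimality systems of linear, convex quadratic, second-order cone and semidefinite programs.

Smoothing Newton methods [23, 24] replace (1) by a system of smooth equations. Their main expense is the factorization of the Jacobian. A *back-solve*, that is, a solution of one more system with the factorized matrix or its transpose, is usually much cheaper. Tang, Zhou and Zhang [25] exploit this difference. They take a second Newton step, with the old factorization whenever a Lipschitz test permits, and prove local cubic convergence under nonsingularity and strong semismoothness assumptions. They also suggest exploiting low-rank differences between successive Newton matrices. Their work leads to a global question: how much progress can one factorization be made to deliver?

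Polynomial bounds are known for interior-point methods [15, 22] and, more recently, for a smoothing Newton method in symmetric cone programming [6]. On the orthant, the standard analysis uses $O(\sqrt N)$ different Newton matrices for each constant-factor reduction of the error. Partial updating [14, 15] replaces their factorizations by $O(N)$ rank-one corrections, each of which requires a back-solve. Old Newton matrices have also been used as preconditioners [16, 19], and lazy Hessians have been studied for semismooth minimization [1]. We know of no method that reduces the error by a constant factor with one factorization and only $O(\sqrt N)$ back-solves.

In this paper we construct such a method, the frozen-Jacobian smoothing Newton method (FSNM). Suppose that (1) is monotone, that $w$ is a multiple of the identity in each simple ideal of $\mathbf V$, and that a bound $\rho$ on some solution is known. For $0<\varepsilon\le\rho$ put $\ell=\log(2N\rho/\varepsilon)$. We prove the following results.

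- FSNM finds an $\varepsilon$-solution with $O(\ell)$ factorizations and $O(\sqrt N\,\ell)$ back-solves (Theorem 4).
- If $\mathbf K$ is a product of half-lines and Lorentz cones, the remaining work is $O(N^2\ell^2)$ operations (Theorem 5).
- On the same cones, if a product with $(P,Q,R)$ or its transpose costs $E\ge n$ operations, a randomized implementation has expected total cost $O(\ell(nE+n^2\log^2n+n^2\ell))$. A similar bound holds on the semidefinite cone (Theorem 6).

Operation counts refer to exact real arithmetic with comparisons and square roots. They are not bounds on bit complexity.

Consider general linear programs with $\Theta(n)$ variables, $\Theta(n)$ constraints and $O(n)$ nonzeros. The best published bounds known to us [5, 12] have exponent at least $\max\{\omega,2+1/18\}$, where $\omega$ is the exponent of matrix multiplication. Our exponent is $2$, and it does not use fast matrix multiplication. For semidefinite programs of order $r$ with $\Theta(r^2)$ constraints and $O(r^2)$ nonzeros, we obtain exponent $2+\omega$ in $r$, compared with $\max\{2\omega,4.5\}$ in [11].

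Several ingredients come from earlier work. In Nesterov–Todd coordinates [20], frozen Newton steps are Peaceman–Rachford steps [17]. Xiong and Freund [26] showed that rescaling by central-path Hessians accelerates a related splitting method. In our analysis, rescaling alone gives $O(N)$ back-solves per factorization on the orthant. The reduction to $O(\sqrt N)$ comes from confining the accumulated residual to a box and treating implicitly the coordinates that reach its boundary. This device is related in spirit to the freezing of coordinates in discrepancy theory [2], to width reduction [4], and to the low-rank models of [13]. The block Krylov solver is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [7, 8].

Section 2 gives the reformulation, and Sect. 3 states the method. Global convergence is proved in Sect. 4 and the complexity bound in Sect. 5. Section 6 discusses the linear algebra and derives the operation counts. Section 7 concludes.

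## 2 A Scaled Reformulation of the wLCP

We use standard facts on Euclidean Jordan algebras from [9]. Write $e$ for the identity, $x\succeq s$ for $x-s\in\mathbf K$, and $\|x\|_\infty$ for the largest absolute eigenvalue of $x$. Put $\mathcal L_xs=x\circ s$ and $\mathcal P_x=2\mathcal L_x^2-\mathcal L_{x^2}$. An element is *central* if it is a multiple of the identity in each simple ideal. Every element of $\mathbf R^N$ is central.

The inner product will be either the *trace form* $\operatorname{tr}(x\circ s)$ or the *dimension form* $\operatorname{Tr}\mathcal L_{x\circ s}$. The number $\vartheta=\langle e,e\rangle$ equals $r$ in the first case and $N$ in the second. On $\mathbf R^N$ both forms are the usual inner product.

This choice loses no generality. Any two associative inner products differ by a positive factor on each simple ideal, and these factors can be absorbed into $s$ and $w$. All norms refer to the problem after this normalization. For both forms, a nonzero idempotent $c$ has $\langle c,e\rangle\ge1$, so

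$$\|x\|_\infty\le\|x\|\le\sqrt\vartheta\,\|x\|_\infty .$$

The following assumptions hold throughout.

**Assumption 1** The map $R$ is injective, and $P\Delta x+Q\Delta s+R\Delta y=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

**Assumption 2** The weight $w\in\mathbf K$ is central.

Let $\mathcal F$ be the affine set of pairs $(x,s)$ that satisfy the linear equation in (1) for some $y$. Put

$$\psi(x,s)=x+s-\sqrt{(x-s)^2+4w}.$$

By [24, Theorem 3], $\psi(x,s)=0$ if and only if $x,s\in\mathbf K$ and $x\circ s=w$. An *$\varepsilon$-solution* is a pair $x,s\in\operatorname{int}\mathbf K$ with

$$\operatorname{dist}((x,s),\mathcal F)\le\varepsilon,\qquad\|\psi(x,s)\|\le\varepsilon .$$

A *scaling* is an operator $D=\mathcal P_p$ with $p\in\operatorname{int}\mathbf K$. It is self-adjoint, preserves $\mathbf K$ and each simple ideal, and satisfies $(D^{-1}x)^{-1}=Dx^{-1}$. For $x,s\in\operatorname{int}\mathbf K$ there is a unique scaling with $D^{-1}x=Ds$ [20]. We denote this common value by $v(x,s)$.

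For central $\tau\in\operatorname{int}\mathbf K$, define

$$\phi_\tau(z)=\sqrt{z^2+4\tau^2},\qquad\mathcal M_\tau=\{(x,\tau^2\circ x^{-1}):x\in\operatorname{int}\mathbf K\}.$$

**Lemma 1** *Let $\tau,\nu\in\operatorname{int}\mathbf K$ be central, let $x,s\in\operatorname{int}\mathbf K$, and let $v=v(x,s)$.*

(i) *The map $z\mapsto\frac12(\phi_\tau(z)+z,\ \phi_\tau(z)-z)$ is a bijection from $\mathbf V$ onto $\mathcal M_\tau$. Moreover, $\phi_\tau(z)\succeq2\tau$, and $\phi_\tau$ is nonexpansive.*

(ii) *For $(x',s')\in\mathcal M_\tau$,*
$$\langle v-x',v-s'\rangle=\|v-\tau\|^2-\langle v,\phi_\tau(x'-s')-2\tau\rangle. \tag{2}$$
*Furthermore,*
$$\|v-\tau\|^2=\max_{(x',s')\in\mathcal M_\tau}\langle x-x',s-s'\rangle. \tag{3}$$

(iii) *The set of triples $(x,s,\nu)$ with $v(x,s)\succeq\nu$ is convex. It contains every triple with $(x,s)\in\mathcal M_\nu$ and every triple with $x,s\succeq\nu$.*

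(iv) *The number $\|v-\tau\|$ and the relation $v\succeq\nu$ are unchanged if $(x,s)$ is replaced by $(D^{-1}x,Ds)$ for any scaling $D$.*

*Proof* The bijection and the inequality in (i) follow from the spectral theorem in each simple ideal. There $-x^{-1}$ is a positive multiple of the gradient of the convex function $-\log\det x$. Hence differences of points of $\mathcal M_\tau$ satisfy $\langle\Delta x,\Delta s\rangle\le0$. Nonexpansiveness follows from

$$4\langle\Delta x,\Delta s\rangle=\|\Delta x+\Delta s\|^2-\|\Delta x-\Delta s\|^2. \tag{4}$$

Identity (2) follows from $\langle x',s'\rangle=\|\tau\|^2$ and $x'+s'=\phi_\tau(x'-s')$. The map $(x,s)\mapsto(D^{-1}x,Ds)$ preserves both $\mathcal M_\tau$ and the pairing. So it suffices to prove (3) for $x=s=v$. The last inner product in (2) is nonnegative and vanishes at $x'=s'=\tau$, which gives (3).

The relation $v\succeq\nu$ is equivalent to $v\succeq\nu^2\circ v^{-1}$, and hence to the scale-invariant relation

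$$s\succeq\nu^2\circ x^{-1}.$$

Together with (3), this proves (iv). It also proves the second statement of (iii). The second derivative of $x^{-1}$ in direction $h$ is $2\mathcal P_{x^{-1/2}}\big((\mathcal P_{x^{-1/2}}h)^2\big)\in\mathbf K$. Thus $x^{-1}$ is convex with respect to $\mathbf K$. On each simple ideal, so is its perspective $\nu(x/\nu)^{-1}=\nu^2x^{-1}$. This proves the convexity in (iii). □

Formula (3) is a gap function of Fitzpatrick type [10]. It controls the residual $\psi$.

**Corollary 1** *Let $x,s\in\operatorname{int}\mathbf K$ and $v=v(x,s)$. If $\psi(x',s')=0$, then $\langle x-x',s-s'\rangle\le\|v-w^{1/2}\|^2$. In particular, $\|\psi(x,s)\|\le2\|v-w^{1/2}\|$.*

*Proof* Apply (3) to the point of $\mathcal M_\tau$ with difference $x'-s'$, and let $\tau\to w^{1/2}$. For the second claim take $x'=x-\psi(x,s)/2$ and $s'=s-\psi(x,s)/2$. □

For a scaling $D$, consider the smooth system

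$$\mathrm H(x,s,y)=\begin{pmatrix}Px+Qs+Ry-a\\ D^{-1}x+Ds-\phi_\tau(D^{-1}x-Ds)\end{pmatrix}=0. \tag{5}$$

Since $\phi_\tau'(0)=0$, its Jacobian at a point with $D^{-1}x=Ds$ is

$$\mathrm J(D)=\begin{bmatrix}P&Q&R\\ D^{-1}&D&0\end{bmatrix}.$$

**Theorem 1** *The matrix $\mathrm J(D)$ is nonsingular. For $p\in\mathbf V$, solve $\mathrm J(D)(\Delta x,\Delta s,\Delta y)=(0,p)$ and put $Cp=D^{-1}\Delta x-D\Delta s$. Then $\|C\|\le1$. If the set $\mathcal F_D=\{(D^{-1}x,Ds):(x,s)\in\mathcal F\}$ contains $(v,v)$, then*

$$\mathcal F_D=\{(x,s):x-s=C(x+s-2v)\}. \tag{6}$$

*Proof* Every solution of the system in the statement satisfies

$$\|p\|^2-\|D^{-1}\Delta x-D\Delta s\|^2=4\langle\Delta x,\Delta s\rangle\ge0.$$

For $p=0$ this gives $\Delta x=\Delta s=0$, and then $\Delta y=0$. So the square matrix $\mathrm J(D)$ is nonsingular, and $\|C\|\le1$. Formula (6) is the definition of $C$, applied to the difference from $(v,v)$. □

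A product with $C$ or its adjoint costs one back-solve with $\mathrm J(D)$.

## 3 A Frozen-Jacobian Smoothing Newton Method

For $\mu>0$, let $\mathcal N(\mu)$ be the set of pairs $(x,s)\in\mathcal F$ with $x,s\in\operatorname{int}\mathbf K$ such that $v=v(x,s)$ satisfies

$$v\succeq w^{1/2}+\tfrac12\mu e,\qquad\|v-w^{1/2}-\mu e\|\le2\mu\sqrt\vartheta. \tag{7}$$

Section 5 shows how to obtain a starting point in this wide neighborhood.

**Algorithm 1: A frozen-Jacobian smoothing Newton method (FSNM)**

**Step 0:** Choose an integer $T\ge1$, a number $\mu_0>0$ and $(x^0,s^0)\in\mathcal N(\mu_0)$. Set $k=0$.

**Step 1:** Put $\mu=\mu_k$, $\tau=w^{1/2}+\mu e$ and $\phi=\phi_\tau$. Compute the scaling $D$ with $D^{-1}x^k=Ds^k=v$, and factorize $\mathrm J(D)$. Define
$$G(z)=C(\phi(z)-2v).$$
Set $u_0=0$, $t_0=0$ and $j=0$.

**Step 2:** Let $c_j$ be the sum of the spectral idempotents of $u_j$ for the eigenvalues $\pm T\mu/4$. Let $\mathbf S_j$ be the range of $\mathcal L_{c_j}$, and let $\Pi_j$ be the orthogonal projection onto it. Find $z_j\in u_j+\mathbf S_j$ such that $\xi_j=\Pi_j(G(z_j)-z_j)$ satisfies
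$$\|\xi_j\|\le\mu/4,\qquad\langle\xi_j,z_j\rangle\ge-\mu^2/2. \tag{8}$$

**Step 3:** Compute $G(z_j)$ by one back-solve, and set
$$x_j=\tfrac12\big(\phi(z_j)+G(z_j)\big),\qquad s_j=\tfrac12\big(\phi(z_j)-G(z_j)\big),\qquad d_j=(I-\Pi_j)\big(G(z_j)-z_j\big).$$

**Step 4:** Let $\alpha_j$ be the largest $\alpha\in[0,\min\{1,T-t_j\}]$ with $\|u_j+\alpha d_j\|_\infty\le T\mu/4$. Set $u_{j+1}=u_j+\alpha_jd_j$, $t_{j+1}=t_j+\alpha_j$ and $j:=j+1$. If $t_j<T$, go to Step 2.

**Step 5:** Set
$$x^{k+1}=D\Big(\frac v2+\frac1{2T}\sum_{i<j}\alpha_ix_i\Big),\qquad s^{k+1}=D^{-1}\Big(\frac v2+\frac1{2T}\sum_{i<j}\alpha_is_i\Big).$$
Set $\mu_{k+1}=5\mu_k/6$ and $k:=k+1$, and go to Step 1.

We make three remarks on FSNM.

(I) By (6), each $(x_j,s_j)$ lies in $\mathcal F_D$. While $c_j=0$ and $\alpha_j=1$, we have $z_j=u_j$ and $u_{j+1}=x_j-s_j$. The pairs $(x_j,s_j)$ are then the scaled Newton iterates for (5) with the Jacobian held fixed. This continues the reuse of the Jacobian in [25] beyond two steps.

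(II) The vector $u_j$ accumulates the residuals. On the orthant, $\mathbf S_j$ is spanned by the *saturated* coordinates, those in which $u_j$ has reached the boundary of the box. Step 2 approximately solves the equation $G(z)=z$ in these coordinates alone. We will show that there are few of them.

(III) The inner iterates need not belong to the cone. Only the average formed in Step 5 is kept in its interior.

We call Steps 1–5 an *outer iteration* and Steps 2–4 a *pass*. The idempotent $c_j$ and the space $\mathbf S_j$ are defined in the same way for the last vector $u_j$ of an outer iteration, and we denote them there by $c_*$ and $\mathbf S_*$.

To carry out Step 2, put

$$\lambda=\frac1{600T^2\vartheta},\qquad\Gamma_j(z)=(I-\Pi_j)u_j+\frac1{1+\lambda}\Pi_jG(z). \tag{9}$$

Since $G$ is nonexpansive, $\Gamma_j$ is a contraction. Let $z_j^\sharp\in u_j+\mathbf S_j$ be its fixed point.

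**Theorem 2** *Suppose that $(x^k,s^k)\in\mathcal N(\mu_k)$. Then outer iteration $k$ is well defined, and the following hold.*

(i) *We have $\|z_j^\sharp\|\le\mu/(4\lambda)$. Every $z_j\in u_j+\mathbf S_j$ with $\|z_j-z_j^\sharp\|\le\lambda\mu$ satisfies (8).*

(ii) *The spaces $\mathbf S_j$ are nested and increasing, and there are at most $T+\langle c_*,e\rangle$ passes.*

(iii) *The outer iteration needs at most $T+\langle c_*,e\rangle+\dim\mathbf S_*$ back-solves.*

*Proof* (i) We omit the index $j$. Since $\|\phi(z)\|^2=\|z\|^2+4\|\tau\|^2$ and $\phi(z)\succeq2\tau$,

$$\|G(z)\|^2\le\|\phi(z)-2v\|^2\le\|z\|^2+4\|v-\tau\|^2\le\|z\|^2+16\vartheta\mu^2.$$

We have $\Pi G(z^\sharp)=(1+\lambda)\Pi z^\sharp$ and $\|u\|\le T\mu\sqrt\vartheta/4$. Hence

$$2\lambda\|\Pi z^\sharp\|^2\le\|u\|^2+16\vartheta\mu^2\le17T^2\vartheta\mu^2,$$

which gives $\lambda\|\Pi z^\sharp\|\le\mu/8$. Also $\|u\|\le\mu/(8\lambda)$, so $\|z^\sharp\|\le\mu/(4\lambda)$.

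The value of $\xi$ at $z^\sharp$ is $\lambda\Pi z^\sharp$, and $\xi$ is $2$-Lipschitz in $z$. If $\|z-z^\sharp\|\le\lambda\mu$, then $\|\xi\|\le\mu/8+2\lambda\mu\le\mu/4$ and $\|\xi-\lambda\Pi z\|\le3\lambda\mu$. Therefore

$$\langle\xi,z\rangle=\langle\xi,\Pi z\rangle\ge\lambda\|\Pi z\|^2-3\lambda\mu\|\Pi z\|\ge-\tfrac94\lambda\mu^2\ge-\mu^2/2.$$

(ii) The direction $d_j$ lies in the Peirce subalgebra $\ker\mathcal L_{c_j}$. The vector $u_j$ is the sum of its saturated spectral part and an element of this subalgebra with spectral norm below $T\mu/4$. Step 4 changes only the second summand. Thus $c_{j+1}-c_j$ is an idempotent orthogonal to $c_j$. Multiplication by an idempotent is a positive semidefinite operator, so $\ker\mathcal L_{c_{j+1}}\subseteq\ker\mathcal L_{c_j}$ and $\mathbf S_j\subseteq\mathbf S_{j+1}$.

At most $T$ passes have $\alpha_j=\min\{1,T-t_j\}$. In each other pass a new eigenvalue reaches the bound, and $\langle c_j,e\rangle$ increases by at least one.

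(iii) Maintain an orthonormal basis of $\mathbf S_j$, and apply the adjoint of $C$ to each new basis vector. This provides all the matrices $\Pi_jC$ at a total cost of $\dim\mathbf S_*$ back-solves. Evaluating $\Gamma_j$ then needs no back-solve. By (i), $O(\lambda^{-1}\log\lambda^{-1})$ iterations of $\Gamma_j$ from $u_j$ complete Step 2. Step 3 uses one back-solve in each pass. □

A faster implementation of Step 2 is given in Sect. 6.

## 4 Global Convergence

Fix an outer iteration with $(x^k,s^k)\in\mathcal N(\mu)$. After $j$ passes, define

$$(\bar x_j,\bar s_j)=\frac1{T+t_j}\Big(T(v,v)+\sum_{i<j}\alpha_i(x_i,s_i)\Big),\qquad\eta_j=\frac1{2T}\sum_{i<j}\alpha_i\big(G(z_i)-z_i\big).$$

The pair $(\bar x_j,\bar s_j)$ lies in $\mathcal F_D$. Since $2T\eta_j=u_j+\sum_{i<j}\alpha_i\xi_i$, Step 4 and (8) give

$$\|\eta_j\|_\infty\le\mu/4. \tag{10}$$

The first lemma shows that the averages stay well inside the cone.

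**Lemma 2** *We have $\bar x_j,\bar s_j\in\operatorname{int}\mathbf K$, and $\bar v_j=v(\bar x_j,\bar s_j)$ satisfies*

$$\bar v_j\succeq w^{1/2}+\frac{T/4+t_j}{T+t_j}\,\mu e .$$

*Proof* Put $(\hat x_i,\hat s_i)=\frac12(\phi(z_i)+z_i,\ \phi(z_i)-z_i)\in\mathcal M_\tau$. Then

$$(T+t_j)(\bar x_j,\bar s_j)=T(v+\eta_j,\ v-\eta_j)+\sum_{i<j}\alpha_i(\hat x_i,\hat s_i).$$

By (7) and (10), $v\pm\eta_j\succeq w^{1/2}+\mu e/4$. Apply Lemma 1(iii), with $\nu=w^{1/2}+\mu e/4$ for the first pair and $\nu=\tau$ for the others. □

The next inequality is the main estimate. Its first term measures progress, and its second term limits saturation.

**Lemma 3** *After any number $j$ of passes,*

$$4(T+t_j)\|\bar v_j-\tau\|^2+\|u_j\|^2\le18T\vartheta\mu^2. \tag{11}$$

*Proof* Fix $(x',s')\in\mathcal M_\tau$ and put $z'=x'-s'$. By (4) and the nonexpansiveness of $\phi$,

$$\begin{aligned}4\langle x_i-x',s_i-s'\rangle&=\|\phi(z_i)-\phi(z')\|^2-\|z_i+d_i+\xi_i-z'\|^2\\&\le-2\langle d_i+\xi_i,z_i-z'\rangle-\|d_i+\xi_i\|^2\\&\le-2\langle d_i,u_i-z'\rangle-\|d_i\|^2+2\langle\xi_i,z'\rangle+\mu^2 .\end{aligned}$$

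The last step uses (8) and the fact that $d_i$ is orthogonal to both $\xi_i$ and $z_i-u_i$. Since $0\le\alpha_i\le1$,

$$\alpha_i\big(-2\langle d_i,u_i-z'\rangle-\|d_i\|^2\big)\le\|u_i-z'\|^2-\|u_{i+1}-z'\|^2.$$

Summing, and using $u_0=0$ and $t_j\le T$, we obtain

$$4\sum_{i<j}\alpha_i\langle x_i-x',s_i-s'\rangle\le4T\langle\eta_j,z'\rangle-\|u_j\|^2+T\mu^2. \tag{12}$$

By Assumption 1, the function $(x,s)\mapsto\langle x-x',s-s'\rangle$ is convex on $\mathcal F_D$. Adding $4T$ times (2) to (12) therefore gives

$$4(T+t_j)\langle\bar x_j-x',\bar s_j-s'\rangle+\|u_j\|^2\le4T\|v-\tau\|^2+T\mu^2+4T\Lambda, \tag{13}$$

where $\Lambda=\langle\eta_j,z'\rangle-\langle v,\phi(z')-2\tau\rangle$.

We now bound $\Lambda$ independently of $z'$. Put $b=\mu/4$ and $\nu=w^{1/2}+\mu e/2$. By (7), (10) and the self-duality of $\mathbf K$,

$$\Lambda\le b\langle e,|z'|\rangle-\langle\nu,\phi(z')-2\tau\rangle .$$

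On each simple ideal, $\nu$ and $\tau$ are scalars with $b\le\nu$ and $\tau\le2\nu$. For an eigenvalue $\zeta$ of $z'$ in that ideal, the Cauchy–Schwarz inequality gives

$$\nu\sqrt{\zeta^2+4\tau^2}\ \ge\ b|\zeta|+2\tau\sqrt{\nu^2-b^2}\ \ge\ b|\zeta|+2\tau\nu-\frac{2\tau b^2}{\nu}.$$

Thus $b|\zeta|-\nu(\sqrt{\zeta^2+4\tau^2}-2\tau)\le4b^2=\mu^2/4$. Multiply by $\langle c,e\rangle$, where $c$ is the corresponding idempotent, and sum over the spectral decomposition of $z'$. This yields $\Lambda\le\vartheta\mu^2/4$.

By (7), the right side of (13) is at most $T\mu^2(16\vartheta+1+\vartheta)\le18T\vartheta\mu^2$. Finally, maximize over $(x',s')\in\mathcal M_\tau$ and use (3), which applies by Lemma 2. □

**Theorem 3** *For every $T\ge1$, FSNM is well defined and $(x^k,s^k)\in\mathcal N(\mu_k)$ for all $k$. In particular,*

$$\|\psi(x^k,s^k)\|\le6\sqrt\vartheta\,(5/6)^k\mu_0 .$$

*In each outer iteration, $\langle c_*,e\rangle\le288\vartheta/T$. This has two consequences.*

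(a) *With the dimension form and $T=\lceil24\sqrt N\rceil$, we have $\langle c_*,e\rangle\le12\sqrt N$. An outer iteration uses one factorization and at most $61\sqrt N$ back-solves.*

(b) *With either form and $T=289\vartheta$, no saturation occurs. An outer iteration consists of $T$ full frozen Newton steps and one averaging.*

*Proof* Suppose that $(x^k,s^k)\in\mathcal N(\mu)$, and put $v^+=v(x^{k+1},s^{k+1})$. At Step 5 we have $t_j=T$. Lemmas 2, 3 and 1(iv) give

$$v^+\succeq w^{1/2}+\tfrac58\mu e,\qquad\|v^+-\tau\|\le\tfrac32\mu\sqrt\vartheta .$$

Hence

$$\|v^+-w^{1/2}-\mu_{k+1}e\|\le\big(\tfrac32+\tfrac16\big)\mu\sqrt\vartheta=2\mu_{k+1}\sqrt\vartheta .$$

This completes the induction. By (7), $\|v(x^k,s^k)-w^{1/2}\|\le3\mu_k\sqrt\vartheta$, and Corollary 1 gives the bound on $\psi$.

The saturated eigenvalues of $u_j$ have absolute value $T\mu/4$. So (11) implies

$$(T\mu/4)^2\langle c_j,e\rangle\le\|u_j\|^2\le18T\vartheta\mu^2,$$

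that is, $\langle c_j,e\rangle\le288\vartheta/T$.

The nonzero eigenvalues of $\mathcal L_{c_*}$ are $1/2$ and $1$. For the dimension form this gives $\dim\mathbf S_*\le2\operatorname{Tr}\mathcal L_{c_*}=2\langle c_*,e\rangle$. Part (a) now follows from Theorem 2(iii). In case (b) we have $\langle c_*,e\rangle<1$, so $c_*=0$. □

## 5 Complexity Without a Feasible Starting Point

Suppose now only that (1) has a solution with $\|x^*+s^*\|\le\rho$, where $\rho$ is known. We add one pair of artificial variables, following the big-$M$ technique used in [15].

One back-solve with $\mathrm J(I)$ gives $(\hat x,\hat s)\in\mathcal F$ with $\hat x+\hat s=0$. Put

$$\mu_0=2\rho,\qquad\tau_0=w^{1/2}+\mu_0e,\qquad f=\frac{\tau_0-\hat x}{\mu_0},\qquad g=\frac{\tau_0-\hat s}{\mu_0}.$$

The *enlarged problem* has variables $(x,\chi)$ and $(s,\sigma)$ in $\mathbf K\times\mathbf R_+$, weight $(w,0)$, and equations

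$$\begin{aligned}&P(x-\chi f)+Q(s-\chi g)+Ry=a,\\&\sigma=\mu_0-\langle f,s-\tau_0\rangle-\langle g,x-\tau_0\rangle+(\chi-\mu_0)\langle f,g\rangle.\end{aligned} \tag{14}$$

Solutions of the homogeneous equations satisfy

$$\langle\Delta x,\Delta s\rangle+\Delta\chi\,\Delta\sigma=\langle\Delta x-\Delta\chi f,\ \Delta s-\Delta\chi g\rangle\ge0.$$

So Assumptions 1 and 2 hold for the enlarged problem, and its parameter is $\bar\vartheta=\vartheta+1$. The point $x=s=\tau_0$, $\chi=\sigma=\mu_0$ lies in its neighborhood $\mathcal N(\mu_0)$.

**Theorem 4** *Let Assumptions 1 and 2 hold, let (1) have a solution with $\|x^*+s^*\|\le\rho$, and let $0<\varepsilon\le\rho$. Applied to the enlarged problem, FSNM gives an $\varepsilon$-solution of (1) after $O(\ell)$ outer iterations, where $\ell=\log(2N\rho/\varepsilon)$. If $w=0$, the output also satisfies $\langle x,s\rangle\le\varepsilon^2$.*

(a) *With the dimension form and $T=\lceil24\sqrt{N+1}\rceil$, the method uses $O(\ell)$ factorizations of matrices $\mathrm J(D)$ and $O(\sqrt N\,\ell)$ back-solves. The remaining work in an outer iteration consists of polynomially many, in $n$, arithmetic operations and spectral decompositions.*

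(b) *With either form and $T=289(\vartheta+1)$, it uses $O(\ell)$ factorizations and $O(\vartheta\ell)$ back-solves and spectral decompositions, and Step 2 reduces to $z_j=u_j$.*

*Proof* We first extend the solution to the enlarged problem. Let $\sigma^*$ be the value given by (14) at $(x,s,\chi)=(x^*,s^*,0)$. Expanding the inner products gives

$$\mu_0(\sigma^*-\mu_0)=\langle\tau_0-x^*,\tau_0-s^*\rangle-\langle\hat x-x^*,\hat s-s^*\rangle .$$

Since $\|\tau_0\|\ge2\rho$, the first inner product is at least $\|\tau_0\|(\|\tau_0\|-\rho)\ge2\rho^2$. By (4), the second is at most $\rho^2/4$. Hence $\sigma^*\ge\mu_0$.

Next we bound $f$ and $g$. We have $\|w^{1/2}\|^2=\langle x^*,s^*\rangle\le\rho^2/4$ and $\|x^*-s^*\|\le\rho$. Monotonicity and (4) give $\|2\hat x-(x^*-s^*)\|\le\rho$, so $\|\hat x\|\le\rho$. Therefore

$$\|f\|^2+\|g\|^2=\frac{2\|\tau_0\|^2+2\|\hat x\|^2}{\mu_0^2}\le2\big(\sqrt\vartheta+\tfrac14\big)^2+\tfrac12\le4\vartheta .$$

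Consider an outer iterate with parameter $\mu$, and let $v=v(x,s)$. By Theorem 3,

$$\|v-w^{1/2}\|^2+\chi\sigma\le9\bar\vartheta\mu^2. \tag{15}$$

Monotonicity of the enlarged problem and Corollary 1 imply

$$0\le\langle x-x^*,s-s^*\rangle+\chi(\sigma-\sigma^*)\le9\bar\vartheta\mu^2-\chi\mu_0 .$$

Thus $\chi\le9\bar\vartheta\mu$. The point $(x-\chi f,s-\chi g)$ lies in $\mathcal F$, so

$$\operatorname{dist}((x,s),\mathcal F)\le18\bar\vartheta^{3/2}\mu,\qquad\|\psi(x,s)\|\le6\bar\vartheta^{1/2}\mu .$$

We stop as soon as $18\bar\vartheta^{3/2}\mu\le\varepsilon$, which takes $O(\ell)$ outer iterations. If $w=0$, then $\langle x,s\rangle=\|v\|^2\le\varepsilon^2$ by (15).

The Newton matrix of the enlarged problem is $\mathrm J(D)$ bordered by two rows and two columns. Both matrices are nonsingular. After $O(1)$ preliminary back-solves, block elimination reduces each system with the bordered matrix or its transpose to one back-solve with $\mathrm J(D)$ and $O(n)$ operations. Parts (a) and (b) now follow from Theorem 3 and the proof of Theorem 2(iii). □

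## 6 Solving the Reduced Problems and the Newton Equations

We now count all operations. The hypotheses of Theorem 4 remain in force, and we assume $n\ge2$.

### 6.1 The Saturated Part

On products of half-lines and Lorentz cones, Step 2 is itself a wLCP of dimension $O(\sqrt N)$. We solve it by the version of FSNM in which no saturation occurs.

**Theorem 5** *Let $\mathbf K$ be a product of half-lines and Lorentz cones of arbitrary dimensions, with the dimension form. Suppose that factorizing $\mathrm J(D)$ costs at most $\Phi$ operations and a back-solve costs at most $\beta\ge n$. Then an $\varepsilon$-solution can be computed with one product with $(P,Q)$ and*

$$O\big(\ell\,(\Phi+\sqrt N\,\beta+N^2\ell')\big)$$

*operations. Here $\ell'=\ell$ in general, and $\ell'=\log(2N)$ if $w=0$.*

*Proof* The product with $(P,Q)$ sets up (14). We work in the enlarged algebra with the parameters of Theorem 4(a). On these cones, computing or applying a scaling, evaluating $\phi$, applying $\Pi_j=I-\mathcal P_{e-c_j}$, and finding $\alpha_j$ each cost $O(N)$ operations. An outer iteration has $O(\sqrt N)$ passes. It therefore suffices to perform Step 2 in $O(N^{3/2}\ell')$ operations.

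Let $\mathbf V'$ be the sum of the simple ideals in which $c_j$ has a nonzero component. Let $\Pi'$ be the projection onto $\mathbf V'$, and let $h=\dim\mathbf V'$. A nonzero idempotent $c$ in a simple ideal of dimension $d$ and rank at most two has $\operatorname{Tr}\mathcal L_c\ge d/2$. Hence

$$h\le2\langle c_j,e\rangle=O(\sqrt N).$$

The spaces $\mathbf V'$ increase with $j$. So we can store $\Pi'C$ in place of $\Pi_jC$, still at a cost of $O(\sqrt N)$ back-solves per outer iteration.

Outside $\mathbf V'$, the fixed point $z_j^\sharp$ agrees with $u_j$. Since $\phi$ acts on each ideal separately, the component of $z_j^\sharp$ in $\mathbf V'$ solves an equation

$$z=B\phi(z)+q,\qquad z\in\mathbf V'.$$

Here $B$ is the restriction of $(1+\lambda)^{-1}\Pi_jC$ to $\mathbf V'$. Forming $B$ and $q$ costs $O(hN)$ operations. By Lemma 1(i), this equation is the problem

$$x,s\in\mathbf K\cap\mathbf V',\qquad x-s=B(x+s)+q,\qquad x\circ s=\Pi'\tau^2. \tag{16}$$

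Its weight is central, and it is monotone by (4), since $\|B\|\le1$. By Theorem 2(i), it has a solution with

$$\|x+s\|\le\rho':=\frac{\mu}{4\lambda}+2\|\tau\|.$$

Let $(x,s)$ be an $\varepsilon'$-solution of (16) with $\varepsilon'=\lambda^2\mu/8$, and put $z=x-s$. Then

$$\|z-B\phi(z)-q\|\le(2\sqrt2+1)\varepsilon'\le4\varepsilon'.$$

The contraction factor is at most $(1+\lambda)^{-1}$, so $\|z-\Pi'z_j^\sharp\|\le8\varepsilon'/\lambda=\lambda\mu$. Extend $z$ by the components of $u_j$ outside $\mathbf V'$, and project the result onto $u_j+\mathbf S_j$. By Theorem 2(i), this point satisfies (8).

We solve (16) by Theorem 4(b) with dense Gaussian elimination. Each of its outer iterations uses one factorization of cost $O(h^3)$ and $O(h)$ back-solves of cost $O(h^2)$. The number of these iterations is

$$O\big(\log(2h\rho'/\varepsilon')\big)=O\big(\log\big(2N(1+\|w^{1/2}\|/\mu)\big)\big)=O(\ell').$$

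The last estimate uses $\|w^{1/2}\|\le\rho/2$ and $\mu>\varepsilon/(18\bar\vartheta^{3/2})$. Step 2 thus costs $O(hN+h^3\ell')=O(N^{3/2}\ell')$ operations. □

### 6.2 Sparse Newton Equations

Any preprocessing that makes later solves cheap can serve as the factorization in Theorem 5. The method of [7, 8] has the balance we need: $\sqrt n$ solves cost about as much as the preprocessing. We include its derivation for real matrices.

We use the following result of Morf [18] and Bitmead and Anderson [3]; see [21, Chap. 5]. Let $Z$ be the down-shift matrix of order $p$. Let a real matrix $Y$ of order $p$ be given by a factorization of $Y-ZYZ^T$ with inner dimension $\kappa$. In $O(\kappa^2p\log^2p)$ operations one can either detect that $Y$ is singular or compute a representation of $Y^{-1}$. A product with this representation costs $O(\kappa p\log p)$ operations. To ensure nonzero pivots for nonsingular $Y$, their recursion is applied to $Y^TY$.

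**Lemma 4** (Eberly et al. [7, 8]) *Let $A$ be a nonsingular real matrix of order $p\ge2$. Suppose that a product with $A$ or $A^T$ costs at most $E\ge p$ operations. After randomized preprocessing of expected cost $O(pE+p^2\log^2p)$, each system with $A$ or $A^T$ can be solved exactly in $O(\sqrt p\,E+p^{3/2}\log p)$ operations.*

*Proof* It suffices to solve systems with the positive definite matrix $A^TA$. After padding with an identity block, assume that $p=b^2$. Put

$$\Delta=\operatorname{diag}(\delta_1I_b,\dots,\delta_bI_b),\qquad W=\Delta A^TA\Delta,\qquad X=(I_b,\dots,I_b)^T,$$

and let $\mathcal K=(X,WX,\dots,W^{b-1}X)$.

We claim that $\det\mathcal K$ is a nonzero polynomial in $\delta$. Let $W_i$ be the leading $ib\times ib$ part of $W$. Form $\mathcal K_i$ from $W_i$ in the same way, with $i$ identity blocks and the powers $0,\dots,i-1$. Then $\mathcal K_1=I_b$, and setting $\delta_i=0$ gives

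$$\det\mathcal K_i=\pm\det W_{i-1}\,\det\mathcal K_{i-1}.$$

The claim follows by induction. The degree of $\det\mathcal K$ is less than $b^3$. By the Schwartz–Zippel lemma, independent uniform $\delta_i\in\{1,\dots,2b^3\}$ make $\mathcal K$ nonsingular with probability at least $1/2$.

The matrix $Y=\mathcal K^TW\mathcal K$ is block Hankel, with blocks $X^TW^{i+j+1}X$ for $0\le i,j<b$. Its distinct blocks are computed with $O(p)$ products with $W$ and $O(p^2)$ additions. After permuting rows and columns, $Y$ is a $b\times b$ array of Toeplitz blocks. Its displacement $Y-ZYZ^T$ is then supported on $b$ rows and $b$ columns. So the cited result applies with $\kappa=2b$. If $Y$ is singular, we draw $\delta$ again.

Finally, $W^{-1}=\mathcal KY^{-1}\mathcal K^T$. A product with $\mathcal K$ or $\mathcal K^T$ takes $O(b)$ products with $W$ and $O(bp)$ further operations, using Horner's rule for $\mathcal K$. A product with $Y^{-1}$ costs $O(bp\log p)$. □

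**Theorem 6** *Let the hypotheses of Theorem 4 hold. Suppose that a product with $(P,Q,R)$ or its transpose costs at most $E\ge n$ operations.*

(a) *If $\mathbf K$ is a product of half-lines and Lorentz cones, with the dimension form, then an $\varepsilon$-solution can be computed in an expected*

$$O\big(\ell\,(nE+n^2\log^2n+n^2\ell)\big)$$

*operations. The term $n^2\ell$ can be omitted if $w=0$.*

(b) *Let $\mathbf K$ be the cone of real positive semidefinite matrices of order $r$, with the trace form, so that $w$ is a nonnegative multiple of the identity. Let $\mathsf M(r)$ be the cost of multiplying two matrices of order $r$. Then an $\varepsilon$-solution can be computed with $O(r\ell)$ spectral decompositions of order $r$ and an expected*

$$O\big(\ell\,(nE+n\,\mathsf M(r)+n^2\log^2n)\big)$$

*further operations.*

*Proof* The order of $\mathrm J(D)$ is at most $2n$. In case (a), a product with it or its transpose costs $O(E)$. Lemma 4 gives an expected $\Phi=O(nE+n^2\log^2n)$ and $\beta=O(\sqrt n\,E+n^{3/2}\log n)$. Substitute these values in Theorem 5.

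In case (b), applying $D$ or $D^{-1}$ takes two matrix multiplications. So Lemma 4 applies with $O(E+\mathsf M(r))$ in place of $E$. By Theorem 4(b), each outer iteration needs $O(r)=O(\sqrt n)$ back-solves and $O(r)$ spectral decompositions. □

For example, take the optimality system of a linear program whose constraint matrix $A$ has full row rank. Then $w=0$ and $E=O(\operatorname{nnz}(A)+n)$. Given a bound $\rho$ on a primal-dual solution, Theorem 6(a) yields the expected operation count

$$O\Big(\big(n\operatorname{nnz}(A)+n^2\log^2n\big)\log\frac{2n\rho}{\varepsilon}\Big).$$

## 7 Conclusions

For monotone linear complementarity problems with a central weight, one factorization and $O(\sqrt N)$ back-solves reduce the smoothing parameter by a fixed factor. This holds throughout the computation and needs no regularity of the solution. The proof rests on inequality (11), which shows both that the averaged frozen Newton steps make progress and that few directions need implicit treatment. In exact real arithmetic, it leads to a nearly quadratic expected operation count for problems with $O(n)$ nonzeros over products of half-lines and Lorentz cones.

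The analysis does not cover nonlinear constraints. It also excludes noncentral weights, for which the equation $x\circ s=w$ is not invariant under scaling. We have not optimized the constants or tested the method numerically. The block Krylov solver of Sect. 6.2 may require high precision, so a comparable bound on bit complexity remains open.
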